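\documentclass[review]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}

\title{Type II success runs separated by a gap: real zeros and uniform estimates for the longest run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $N_n$ be the number of success runs of length at least $k$ in $n$ trials, when every run is followed by a gap of $g\ge1$ trials, and let $L_n$ be the length of the longest run.
For independent identically distributed (i.i.d.) trials, Dilworth and Mane expressed the distributions of $N_n$ and $L_n$ as alternating sums.
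We prove that the probability generating function of $N_n$ has only real zeros, for all $n$, $k$ and $g$.
This holds for independent trials with arbitrary success probabilities, and more generally for Markov trials in which a success is always at least as likely after a success as after a failure.
Hence $N_n$ is distributed as a sum of independent Bernoulli variables, and its probability mass function is log-concave.
For i.i.d.\ trials with success probability $p\in(0,1)$, we obtain a local normal approximation which is uniform in all the parameters, the joint distribution of $N_n$ and all the run lengths, and explicit two-sided bounds for the distribution of $L_n$.
For fixed $p$, the error of the discretized Gumbel approximation to $P(L_n<t)$, maximized over $t\ge k$, has exact order $(g+\ln n)/n$, uniformly in $k$ and $g$, once $n$ is at least $64$ times the mean spacing of the runs.
We deduce expansions for the mean and variance of $L_n$.
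\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
Consider $n$ trials, each of which is a success $S$ or a failure $F$.
In the Type II counting scheme of order $k$, every maximal string of $k$ or more successes counts as one run.
See Balakrishnan and Koutras \cite{BK} for the general theory and Muselli \cite{Muselli96} for explicit formulas.
Motivated by the repair delays considered by Han and Aki \cite{HanAki}, Dilworth and Mane \cite{DM} (`DM' below) studied the scheme in which each run is followed by a gap of $g\ge1$ trials.
Their main results, for i.i.d.\ trials, are the probability mass function (pmf) of the number of runs (\cite{DM}, eq.~(2.4)) and the distribution of the longest run (\cite{DM}, Theorem 4.7 and Sec.~7).
Both are alternating sums, which say little about the shape of the distributions or the size of the probabilities.
We strengthen both results.

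The following description of the runs is equivalent to the definition in \cite{DM}.
Read the trials from left to right, and \emph{search} for $k$ consecutive successes.
When they are found, a \emph{run} is in progress. It consists of these $k$ trials and all the successes which immediately follow them.
The next failure, together with the $g-1$ trials after it, forms the \emph{gap}. After the gap the search starts afresh.
Let $N_n$ be the number of runs in the first $n$ trials, let $\ell_1,\dots,\ell_{N_n}$ be their lengths, and let $L_n$ be the largest length, with $L_n=0$ if $N_n=0$.
Write $p_{n,r}=P(N_n=r)$.
We have $N_n\le R=\lfloor(n+g)/(k+g)\rfloor$ (\cite{DM}, Proposition 1.1).
For i.i.d.\ trials with success probability $p\in(0,1)$, we put
\begin{equation}\label{eq:mu}
q=1-p\,,\qquad c=qp^k\,,\qquad \mu=g-1+\frac1c\,.
\end{equation}
We shall see that $\mu$ is the mean spacing between consecutive runs.
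Our results are as follows.

\begin{enumerate}
\item
The probability generating function (pgf) of $N_n$ has only real zeros (Theorem \ref{thm:real}).
The trials may be independent with unequal success probabilities, or may form a Markov chain in which a success is always at least as likely after a success as after a failure.
In particular the pmf of DM is log-concave and unimodal for all values of the parameters.
For i.i.d.\ trials we deduce a local normal approximation with an absolute constant (Theorem \ref{thm:local}).
\item
For i.i.d.\ trials, one identity gives the joint distribution of $N_n$ and all the run lengths in terms of the pmf (Theorem \ref{thm:joint}).
The distribution of $L_n$ is a marginal of it.
\item
For i.i.d.\ trials, we bound $P(L_n<t)$ explicitly from both sides (Theorem \ref{thm:bounds}).
For fixed $p$ and $n\ge64\mu$, the largest error of the approximation $P(L_n<t)\approx\exp(-np^{t-k}/\mu)$ over $t\ge k$ has exact order $(g+\ln n)/n$, uniformly in $k$ and $g$ (Theorem \ref{thm:sharp}).
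DM found the leading term of $\E[L_n]$ for fixed $p$, $k$ and $g$.
For fixed $p$ and $n\ge\mu$ we obtain the mean and the variance with an error bound which is uniform in $k$ and $g$ (Corollary \ref{cor:moments}).
\end{enumerate}

The closest earlier results known to us concern $g=1$.
For independent trials and $g=1$, Theorem \ref{thm:real} can be deduced from the theorem of Chudnovsky and Seymour \cite{CS} on claw-free graphs; see Remark \ref{rem:claw}.
For the ordinary longest run ($k=g=1$), Gordon, Schilling and Waterman \cite{GSW} gave the discretized Gumbel approximation and the asymptotic mean and variance.
The rate $\ln n/n$ in that case is classical, see Novak \cite{Novak}, and Muselli \cite{Muselli00} gave nonasymptotic inequalities.

Sec.~\ref{sec:pmf1} proves the theorem on real zeros, and Sec.~\ref{sec:pmf2} applies it to i.i.d.\ trials.
Sec.~\ref{sec:long1} derives the joint distribution of the run lengths.
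Sec.~\ref{sec:long2} contains the estimates for the longest run, and Sec.~\ref{sec:conc} is a short summary.

\section{Probability mass function I}\label{sec:pmf1}
In this section the trials $X_1,\dots,X_n$ form a Markov chain on $\{F,S\}$, with an arbitrary initial distribution.
The probability of a success at trial $m+1$ is $\alpha_m$ if $X_m=S$ and $\beta_m$ if $X_m=F$.
We assume that
\begin{equation}\label{eq:monotone}
\alpha_m\ge\beta_m\qquad(1\le m<n)\,.
\end{equation}
Equality for every $m$ gives independent trials with arbitrary success probabilities.
Put $\alpha_m=\beta_m=0$ for $m\ge n$. This appends failures to the sequence and does not change the runs.
If trial $m$ is a success with probability $u$, then trial $m+1$ is a success with probability
\[
f_m(u)=\beta_m+(\alpha_m-\beta_m)u\,.
\]
By eq.~\eqref{eq:monotone}, $f_m$ is a nondecreasing map of $[0,1]$ into itself.

Let $M_m$ be the number of runs in $X_m,X_{m+1},\dots$ when the search starts afresh at trial $m$.
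Let $\E_m^F$ and $\E_m^S$ denote expectations for the chain started at trial $m$ in the states $F$ and $S$.
For a complex number $z$, define
\begin{equation}
\begin{aligned}
A_m&=\E_m^F\bigl[z^{M_m}\bigr]\,,&\qquad B_m&=\E_m^S\bigl[z^{M_m}\bigr]\,,\\
U_m&=\E_m^F\bigl[z^{M_{m+g}}\bigr]\,,&\qquad V_m&=\E_m^S\bigl[z^{M_{J+g}}\bigr]\,,
\end{aligned}
\end{equation}
where $J$ is the index of the first failure after trial $m$.
Thus $U_m$ is the pgf of the number of later runs if a gap starts at trial $m$, and $V_m$ is that pgf if a run is in progress at trial $m$.
Finally let
\[
H_m(u)=(1-u)A_m+uB_m\qquad(0\le u\le1)\,.
\]
The pgf of $N_n$ is $H_1(P(X_1=S))$.

\begin{lemma}\label{lem:relations}
For every $m\ge1$, the number $B_m$ is a convex combination of $A_{m+1},\dots,A_{m+k-1}$ and $zV_{m+k-1}$. Moreover
\begin{align}
V_m&=\alpha_mV_{m+1}+(1-\alpha_m)U_{m+1}\,,\label{eq:V}\\
U_m&=H_{m+g}\bigl(f_{m+g-1}\circ\dots\circ f_m(0)\bigr)\,,\label{eq:U}\\
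H_m(u)&=H_{m+1}(f_m(u))+u\kappa_m\,(zU_{m+k}-A_{m+k})\,,\label{eq:H}
\end{align}
where $\kappa_m\ge0$ is the probability that the chain started in state $S$ at trial $m$ begins with exactly $k$ successes.
\end{lemma}
\begin{proof}
For the first assertion, condition on the first failure among trials $m+1,\dots,m+k-1$. If there is none, a run is in progress at trial $m+k-1$.
Eqs.~\eqref{eq:V} and \eqref{eq:U} follow by conditioning on $X_{m+1}$ and on $X_{m+g}$, respectively.

For eq.~\eqref{eq:H}, suppose that $X_m,X_{m+1},\dots$ begins with exactly $j\ge0$ successes.
If $j<k$, then $M_m=M_{m+1}$.
If $j>k$, then $M_m$ and $M_{m+1}$ both equal $1+M_{m+j+g}$.
If $j=k$, then $X_{m+k}=F$, $M_m=1+M_{m+k+g}$ and $M_{m+1}=M_{m+k}$.
Hence
\[
z^{M_m}=z^{M_{m+1}}+\mathbf 1_{\{j=k\}}\bigl(z^{1+M_{m+k+g}}-z^{M_{m+k}}\bigr)\,.
\]
Take expectations, with $P(X_m=S)=u$, and apply the Markov property at trial $m+k$.
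\end{proof}

We now follow the complex arguments of these quantities when $z$ lies in the upper half-plane.
This is a form of the method of interlacing polynomials, see \cite{Branden}.
The point is to use two recurrences together.
The convex combinations confine all the relevant numbers to one sector, and the signed recurrence \eqref{eq:H} orders their arguments within that sector.

\begin{theorem}\label{thm:real}
Suppose that eq.~\eqref{eq:monotone} holds.
For all $n,k,g\ge1$, the pgf of $N_n$ has only real zeros.
Equivalently, there are $\pi_1,\dots,\pi_R\in[0,1]$ such that
\begin{equation}\label{eq:product}
\E\bigl[z^{N_n}\bigr]=\prod_{i=1}^R(1-\pi_i+\pi_iz)\,,
\end{equation}
so that $N_n$ is distributed as a sum of $R$ independent Bernoulli variables.
\end{theorem}
\begin{proof}
Fix $z\ne0$ with argument $\omega\in(0,\pi)$.
We show by downward induction on $m$ that $H_m(u)$ and $V_m$ are nonzero, and that real values $h_m(u)$ and $\theta_m$ of their arguments can be chosen with the following properties.
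Put
\[
\psi_m=h_{m+g}\bigl(f_{m+g-1}\circ\dots\circ f_m(0)\bigr)\,,
\]
which is an argument of $U_m$ by eq.~\eqref{eq:U}. Then, for $0\le u\le v\le1$,
\begin{enumerate}
\item[(a)] $\theta_{m+k-1}\le h_m(u)\le h_m(v)\le\theta_{m+k-1}+\omega$,
\item[(b)] $h_{m+1}(f_m(u))\le h_m(u)$,
\item[(c)] $\theta_{m+1}\le\theta_m\le\psi_{m+1}$.
\end{enumerate}
If $m>n$, then $f_m=0$ and $A_m=U_m=V_m=1$, while $B_m=z$ for $k=1$ and $B_m=1$ for $k>1$.
The properties hold with $\theta_m=0$ and $h_m(u)\in[0,\omega]$.
Now let $m\le n$, and assume them for all larger indices.

\medskip\noindent
\textbf{Step I.} For $j>m$ we claim that
\begin{equation}\label{eq:order}
h_{j+1}(0)\le h_j(0)\,,\qquad \psi_{j+1}\le\psi_j\le h_j(0)\,.
\end{equation}
The first inequality follows from $h_{j+1}(0)\le h_{j+1}(f_j(0))\le h_j(0)$.
Applying (b) $g$ times gives $\psi_j\le h_j(0)$.
Finally, since $f_j(0)\ge0$ and the maps $f_i$ are nondecreasing, (b) and (a) give
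\[
\psi_j\ge h_{j+g+1}\bigl(f_{j+g}\circ\dots\circ f_j(0)\bigr)
\ge h_{j+g+1}\bigl(f_{j+g}\circ\dots\circ f_{j+1}(0)\bigr)=\psi_{j+1}\,.
\]

\medskip\noindent
\textbf{Step II.} By the inductive hypothesis and eq.~\eqref{eq:order},
\[
\theta_{m+1}\le\psi_{m+2}\le\psi_{m+1}\le h_{m+1}(0)\le\theta_{m+k}+\omega\le\theta_{m+1}+\omega\,.
\]
Since $\omega<\pi$, eq.~\eqref{eq:V} shows that $V_m$ is nonzero and has an argument $\theta_m\in[\theta_{m+1},\psi_{m+1}]$.
This is (c).

\medskip\noindent
\textbf{Step III.} Put $\theta=\theta_{m+k-1}$, which is now defined also when $k=1$. For every $v\in[0,1]$,
\begin{equation}\label{eq:chain}
\theta\le\psi_{m+k}\le h_{m+k}(0)\le\dots\le h_{m+1}(0)\le h_{m+1}(v)\le\theta_{m+k}+\omega\le\theta+\omega\,.
\end{equation}
Let $\Sigma$ be the set of nonzero complex numbers with an argument in $[\theta,\theta+\omega]$. It is convex because $\omega<\pi$.
By eq.~\eqref{eq:chain} it contains $A_{m+1},\dots,A_{m+k}$ and all the numbers $H_{m+1}(v)$. It also contains $zV_{m+k-1}$.
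By Lemma \ref{lem:relations} it therefore contains $B_m$ and $A_m=H_{m+1}(\beta_m)$, and hence every $H_m(u)$.
Choose $h_m(u)\in[\theta,\theta+\omega]$.
This gives the outer inequalities in (a).

\medskip\noindent
\textbf{Step IV.} For $Z,Z'\in\Sigma$, the argument of $Z'$ in $[\theta,\theta+\omega]$ is at least that of $Z$ if and only if $\im(Z'/Z)\ge0$.
Put $\Delta=zU_{m+k}-A_{m+k}$.
By eq.~\eqref{eq:chain}, $zU_{m+k}/H_{m+1}(v)$ has an argument in $[0,\omega]$, and $A_{m+k}/H_{m+1}(v)$ has an argument in $[-\omega,0]$. Hence
\begin{equation}\label{eq:Delta}
\im\bigl(\Delta/H_{m+1}(v)\bigr)\ge0\qquad(0\le v\le1)\,.
\end{equation}
Dividing eq.~\eqref{eq:H} by $H_{m+1}(f_m(u))$ now proves (b).
Eq.~\eqref{eq:H} also gives
\[
\frac{B_m}{A_m}=\frac{H_{m+1}(\alpha_m)}{H_{m+1}(\beta_m)}+\kappa_m\,\frac{\Delta}{H_{m+1}(\beta_m)}\,.
\]
Both terms have nonnegative imaginary part, the first by (a) at $m+1$ and $\alpha_m\ge\beta_m$, and the second by eq.~\eqref{eq:Delta}.
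Thus, for $u\le v$,
\[
\im\bigl(H_m(v)\overline{H_m(u)}\bigr)=(v-u)\im\bigl(B_m\overline{A_m}\bigr)\ge0\,.
\]
This is the middle inequality in (a), and the induction is complete.

\medskip
In particular the pgf $H_1(P(X_1=S))$ has no zero in the upper half-plane.
Its coefficients are real and nonnegative, so all its zeros lie in $(-\infty,0]$.
It has degree at most $R$ and takes the value $1$ at $z=1$, which yields eq.~\eqref{eq:product}.
\end{proof}

Real zeros have well-known probabilistic consequences, surveyed by Pitman \cite{Pitman}.
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

\begin{corollary}\label{cor:shape}
Suppose that eq.~\eqref{eq:monotone} holds. Then
\begin{equation}\label{eq:newton}
p_{n,r}^2\ge\Bigl(1+\frac1r\Bigr)\Bigl(1+\frac1{R-r}\Bigr)p_{n,r-1}\,p_{n,r+1}\qquad(0<r<R)\,.
\end{equation}
The pmf is unimodal, and every mode is within distance $1$ of $\E[N_n]$.
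If $\sigma^2=\Var[N_n]>0$, then for all integers $r$, with an absolute constant $C$,
\begin{equation}\label{eq:normal}
\begin{split}
\Bigl|P(N_n\le r)-\Phi\Bigl(\frac{r-\E[N_n]}{\sigma}\Bigr)\Bigr|&\le\frac C\sigma\,,\\
\Bigl|p_{n,r}-\frac1\sigma\,\varphi\Bigl(\frac{r-\E[N_n]}{\sigma}\Bigr)\Bigr|&\le\frac C{\sigma^2}\,.
\end{split}
\end{equation}
\end{corollary}
\begin{proof}
Each assertion holds for every sum of $R$ independent Bernoulli variables.
They are Newton's inequalities, Darroch's rule for the mode, the Berry--Esseen bound and Platonov's local bound, respectively; see \cite{Pitman}.
\end{proof}

\begin{example}
Condition \eqref{eq:monotone} cannot be omitted, even for a homogeneous chain.
Take $n=7$, $k=2$, $g=1$, $X_1=S$, $\beta_m=1$ and $\alpha_m=\varepsilon$.
Then $R=2$ and $p_{7,0}=(1-\varepsilon)^3$.
The leading contribution to $p_{7,2}$ as $\varepsilon\to0$ comes from
\[
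SSFSSFS\,,\qquad SSFSFSS\,,\qquad SFSSFSS\,.
\]
Hence $p_{7,2}=3\varepsilon^2+O(\varepsilon^3)$ and $p_{7,1}=3\varepsilon+O(\varepsilon^2)$.
The discriminant of the pgf is $-3\varepsilon^2+O(\varepsilon^3)$, which is negative for small $\varepsilon>0$.
\end{example}

\begin{remark}\label{rem:claw}
For independent trials and $g=1$, the variable $N_n$ counts the occurrences of the word $FS\cdots S$ with $k$ successes, where we put $X_0=F$.
Overlapping occurrences are impossible and disjoint ones are independent.
Thus $\E[(1+z)^{N_n}]$ is a weighted independence polynomial of the $k$th power of a path, which is a claw-free graph.
Its zeros are real by the weighted version \cite{Engstrom} of the theorem in \cite{CS}.
This argument is not available for $g>1$, because whether a string is a run then depends on the whole past.
We also note that the number of \emph{successes} in a two-state Markov chain can be bimodal or trimodal \cite{DK}.
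\end{remark}

\section{Probability mass function II}\label{sec:pmf2}
From now on the trials are i.i.d., with $p\in(0,1)$ and the notation of eq.~\eqref{eq:mu}.
To make Corollary \ref{cor:shape} explicit we need the mean and the standard deviation $\sigma$ of $N_n$, up to errors which do not depend on the parameters.
Define $s>0$ by
\begin{equation}\label{eq:s}
s^2=\frac{nc\,[1-(2k+1)c]}{[1+(g-1)c]^3}\,.
\end{equation}
Maximizing over $p$ gives $c\le(k+1)^{-1}(1+1/k)^{-k}$.
Treating $k=1$ and $k\ge2$ separately, we obtain
\begin{equation}\label{eq:c}
(2k+1)c\le 8/9\,.
\end{equation}

\begin{lemma}\label{lem:moments}
For all $n,k,g\ge1$ and $p\in(0,1)$, we have $|\E[N_n]-n/\mu|\le1$ and $|\sigma-s|\le5$.
\end{lemma}
\begin{proof}
Take an infinite sequence of trials.
Let $W_i$ be the duration of the $i$th search, and let $k+G_i$ be the length of the $i$th run.
These variables are independent, and $P(G_i\ge j)=p^j$.
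Let $G_0$ be a further independent copy of $G_1$, and put $\tau_i=G_{i-1}+g+W_i$.
By Feller (\cite{Feller}, Sec.~XIII.7),
\[
\E[W_i]=\frac{1-p^k}{c}\,,\qquad \Var[W_i]=\frac1{c^2}-\frac{2k+1}{c}-\frac p{q^2}\,.
\]
Hence the $\tau_i$ are i.i.d.\ with mean $\mu$ and variance $v=[1-(2k+1)c]/c^2\le\mu^2$. Note that $s^2=nv/\mu^3$.

The $r$th run reaches length $k$ at trial $T_r=\tau_1+\dots+\tau_r-G_0-g$.
Thus $K=N_n+1=\min\{r:T_r>n\}$ is a bounded stopping time for the i.i.d.\ pairs $(G_{i-1},W_i)$.
Put
\[
Y=\tau_1+\dots+\tau_K-n=(G_0+g)+(T_K-n)\,.
\]
The first term on the right is at most $\tau_1$.
The second is stochastically at most $\tau_1$. Indeed, after trial $n$ it takes at most the remainder of a run, one gap and one search for the next run to appear, and the remainder of a run is distributed as $G_1$.
Therefore $0\le\E[Y]\le2\mu$ and $(\E[Y^2])^{1/2}\le2(v+\mu^2)^{1/2}\le2\sqrt2\,\mu$.

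Put $D=\tau_1+\dots+\tau_K-\mu K$, so that $\mu K=n+Y-D$.
Wald's identities state that $\E[D]=0$ and $\E[D^2]=v\,\E[K]$.
The first gives $n/\mu\le\E[K]\le n/\mu+2$, which is the assertion on the mean.
The second, with the triangle inequality for standard deviations, gives
\[
\bigl|\mu\sigma-\sqrt{v\,\E[K]}\bigr|\le2\sqrt2\,\mu\,.
\]
Since $0\le\sqrt{v\,\E[K]}-\mu s\le\sqrt{2v}\le\sqrt2\,\mu$, we conclude that $|\sigma-s|\le3\sqrt2<5$.
\end{proof}

\begin{theorem}\label{thm:local}
For all $n,k,g\ge1$ and $p\in(0,1)$, every mode of $N_n$ is within distance $2$ of $n/\mu$, and
\begin{equation}\label{eq:local}
\sup_{r}\Bigl|p_{n,r}-\frac1s\,\varphi\Bigl(\frac{r-n/\mu}{s}\Bigr)\Bigr|\le\frac C{s^2}
\end{equation}
with an absolute constant $C$.
If $p$, $k$ and $g$ depend on $n$ in an arbitrary way, then $(N_n-\E[N_n])/\sigma$ converges in distribution to the standard normal law if and only if
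\begin{equation}\label{eq:criterion}
\frac{nc}{[1+(g-1)c]^3}\to\infty\,.
\end{equation}
\end{theorem}
\begin{proof}
The assertion on the modes follows from Corollary \ref{cor:shape} and Lemma \ref{lem:moments}.
If $s<10$, the left side of eq.~\eqref{eq:local} is at most $1+1/s\le110/s^2$.
If $s\ge10$, then $\sigma\ge s/2$.
The derivatives of a normal density with respect to its mean and its standard deviation are $O(s^{-2})$ when the standard deviation is at least $s/2$.
So Lemma \ref{lem:moments} allows us to replace $\E[N_n]$ and $\sigma$ by $n/\mu$ and $s$ in the second bound of eq.~\eqref{eq:normal}.

By eq.~\eqref{eq:c} and Lemma \ref{lem:moments}, eq.~\eqref{eq:criterion} is equivalent to $\sigma\to\infty$.
This is sufficient for convergence by eq.~\eqref{eq:normal}.
It is necessary because the standardized variable is supported on a lattice of span $1/\sigma$.
\end{proof}

\begin{remark}
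For fixed $p$ and $k$, eq.~\eqref{eq:criterion} says that $g=o(n^{1/3})$.
For i.i.d.\ trials, estimates of Berry--Esseen type are also available from renewal theory, cf.\ Englund \cite{Englund}.
Theorem \ref{thm:real} is what supplies the shape of the pmf and the uniform local bound here.
\end{remark}

\section{Distribution of longest success run I}\label{sec:long1}
DM proved that for $r\ge1$, with $\nu=n-(r-1)(g-1)$ (\cite{DM}, eq.~(2.5)),
\begin{equation}\label{eq:DM}
P(N_n\ge r)=\sum_{m=r}^{\lfloor\frac{\nu+1}{k+1}\rfloor}(-1)^{m-r}q^{m-1}p^{mk}\binom{m-1}{r-1}
\biggl[\binom{\nu-mk+1}{m}-p\binom{\nu-mk}{m}\biggr]\,.
\end{equation}
This gives $p_{n,r}$ explicitly.
They derived the distribution of $L_n$ separately, by an analysis of three cases.
We show that the numbers $p_{n,r}$ already determine the joint distribution of all the run lengths.
The insertion argument below is related to the allocation and deletion arguments in \cite{DM}, Theorem 4.1 and Lemma 5.2.
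Put $p_{n,r}=0$ for $n<0$.

\begin{theorem}\label{thm:joint}
Let $r\ge1$, let $a_1,\dots,a_r\ge0$ be integers, and put $a=a_1+\dots+a_r$. Then
\begin{equation}\label{eq:joint}
P(N_n=r,\ \ell_1\ge k+a_1,\dots,\ell_r\ge k+a_r)=p^{a}\,p_{n-a,r}\,.
\end{equation}
In particular, the run lengths are exchangeable given $N_n$.
\end{theorem}
\begin{proof}
If $a>n$, both sides vanish. Otherwise take a word of length $n-a$ with exactly $r$ runs.
For each $i$, insert $a_i$ letters $S$ immediately after the $k$th letter of the $i$th run.
At these places a run is in progress, and reading an $S$ leaves it in progress.
Hence every original letter keeps its role as part of a search, a run or a gap.
The new word has length $n$ and exactly $r$ runs, and its $i$th run has length at least $k+a_i$.
Deleting the $a_i$ letters which follow the $k$th letter of the $i$th run, for each $i$, is the inverse map.
This bijection multiplies the probability of each word by $p^a$.
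\end{proof}

\begin{corollary}\label{cor:joint}
Let $t\ge k$ and $d=t-k+1$, and let $L_n^{(j)}$ be the length of the $j$th longest run.
Then
\begin{align}
P(N_n=r,\ L_n\le t)&=\sum_{i=0}^r(-1)^i\binom ri p^{id}\,p_{n-id,r}\,,\label{eq:NL}\\
P(N_n=r,\ L_n^{(j)}>t)&=\sum_{i=j}^r(-1)^{i-j}\binom{i-1}{j-1}\binom ri p^{id}\,p_{n-id,r}\,,
\end{align}
for $r\ge0$ and for $1\le j\le r$, respectively.
\end{corollary}
\begin{proof}
By eq.~\eqref{eq:joint}, the probability that $N_n=r$ and that $i$ specified runs are all longer than $t$ is $p^{id}p_{n-id,r}$.
Apply the inclusion-exclusion formulas for none and for at least $j$ of $r$ events (\cite{Feller}, Chap.~IV).
\end{proof}

\begin{remark}
Summing eq.~\eqref{eq:NL} over $r$ gives $P(L_n\le t)$, which is the subject of \cite{DM}, Theorem 4.7.
The gap enters only through the pmf.
\end{remark}

\section{Distribution of longest success run II}\label{sec:long2}
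\subsection{Two-sided bounds}
Throughout this section, for an integer $t$ we write
\begin{equation}
\lambda=\frac{p^{t-k}}{\mu}=\frac{qp^t}{1+(g-1)c}\,,\qquad x_t=n\lambda\,.
\end{equation}
For $t\ge k$ we shall often use the inequalities
\begin{equation}\label{eq:small}
\lambda t\le tqp^t\le q(1+p+\dots+p^{t-1})\le1\,,\qquad \lambda g\le g/\mu\le1\,.
\end{equation}
The next proof compares a positive recurrence with its exponential solution.
This is the classical device behind Lundberg's inequality, see e.g.\ \cite{Kalashnikov}.

\begin{theorem}\label{thm:bounds}
Let $k,g\ge1$, $p\in(0,1)$ and $t\ge k$, and put $m=1/\lambda-1/q$.
For $n\ge t-1$,
\begin{equation}\label{eq:bounds}
\Bigl(1-\frac1{m-t-g+2}\Bigr)^{n+g-1}\le P(L_n<t)\le\Bigl(1-\frac1m\Bigr)^{n-t+1}\,.
\end{equation}
Moreover, for every $n\ge1$,
\begin{equation}\label{eq:explicit}
\bigl|P(L_n<t)-e^{-x_t}\bigr|\le\frac{2(t+g+1/q)}{n}\;x_t(1+x_t)\,e^{-x_t}\,.
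\end{equation}
\end{theorem}
\begin{proof}
Put $y_n=P(L_n<t)$, with $y_n=1$ for all integers $n<t$.
Conditioning on the position of the first failure, as in \cite{DM}, Sec.~7.2, gives $y_n=\sum_jb_jy_{n-j}$ for $n\ge t$, where
\begin{equation}\label{eq:b}
b(z)=\sum_jb_jz^j=q\sum_{i=0}^{k-1}p^iz^{i+1}+q\sum_{i=k}^{t-1}p^iz^{i+g}\,.
\end{equation}
Since $b(1)=1-p^t$, there is a unique $\rho\in(0,1)$ with $b(1/\rho)=1$, and $\rho^n$ satisfies the same recurrence as $y_n$.
We claim that
\begin{equation}\label{eq:rho}
\rho^{n+g-1}\le y_n\le\rho^{n-t+1}\qquad(n\ge1-g)\,.
\end{equation}
This is clear for $1-g\le n\le t-1$.
It follows for $n\ge t$ by induction, because $b_j\ge0$ and $b$ has degree at most $t+g-1$.

Let $Q=\sum_{n\ge t}y_n$, which is finite and positive.
Summing the recurrence gives $Q=\sum_jb_j(Q+j)$. Hence
\[
p^tQ=b'(1)=\frac{1-p^t}{q}-tp^t+(g-1)(p^k-p^t)\,,
\]
and so
\[
\sum_{n\ge1-g}y_n=t+g-1+Q=\frac{p^{-t}-1}{q}+(g-1)p^{k-t}=m\,.
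\]
Now sum the lower bound in eq.~\eqref{eq:rho} over $n\ge1-g$, and the upper bound over $n\ge t-1$. We obtain
\begin{equation}\label{eq:rhobounds}
1<m-t-g+2\le\frac1{1-\rho}\le m\,.
\end{equation}
Together with eq.~\eqref{eq:rho}, this proves eq.~\eqref{eq:bounds}.
The lower bound in eq.~\eqref{eq:bounds} in fact holds for all $n\ge1$.

For eq.~\eqref{eq:explicit}, put $x=x_t$ and $\delta=\lambda(t+g+1/q)$. The right side equals $2\delta(1+x)e^{-x}$.
By eq.~\eqref{eq:rhobounds} we have $\rho\le e^{-\lambda}$, and therefore
\begin{equation}\label{eq:upper}
y_n\le e^{-x+\lambda t}\,.
\end{equation}
This is also true, trivially, when $n<t$.
By eq.~\eqref{eq:small}, $y_n-e^{-x}\le2\lambda te^{-x}\le2\delta e^{-x}$.

It remains to bound $e^{-x}-y_n$, and there is nothing to prove if $\delta>1/2$.
If $\delta\le1/2$, then $m-t-g+1\ge(1-\delta)/\lambda$.
Using $-\ln(1-1/w)\le1/(w-1)$ for $w>1$ in the lower bound of eq.~\eqref{eq:bounds}, we obtain
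\[
-\ln y_n\le\frac{\lambda(n+g-1)}{1-\delta}\le(x+\delta)(1+2\delta)\le x+2\delta(1+x)\,.
\]
Hence $e^{-x}-y_n\le2\delta(1+x)e^{-x}$.
\end{proof}

\begin{remark}
For $t=k=g=1$, both bounds in eq.~\eqref{eq:bounds} equal the exact value $q^n$.
Eq.~\eqref{eq:explicit} shows that, to first order, the gap acts by reducing the number of trials from $n$ to $n/[1+(g-1)c]$.
\end{remark}

\subsection{Exact order of the error}
In the rest of this section $p$ is fixed.
The constants $C$, and those implied by $O(\cdot)$, depend only on $p$.

\begin{theorem}\label{thm:sharp}
For all $k,g\ge1$ and $n\ge64\mu$,
\begin{equation}\label{eq:sharp}
\frac1C\,\frac{g+\ln n}{n}\le\sup_{t\ge k}\,\Bigl|P(L_n<t)-\exp\bigl(-np^{t-k}/\mu\bigr)\Bigr|\le C\,\frac{g+\ln n}{n}\,.
\end{equation}
The upper bound holds for every $n\ge1$.
\end{theorem}
\begin{proof}
Since $x_t\le np^t$, we have $t\le\log_{1/p}(n/x_t)$. So eq.~\eqref{eq:explicit} gives
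\begin{equation}\label{eq:weighted}
\bigl|P(L_n<t)-e^{-x_t}\bigr|\le C\,\frac{g+\ln n}{n}\,(1+|\ln x_t|)\,x_t(1+x_t)e^{-x_t}\qquad(t\ge k)\,.
\end{equation}
This proves the upper bound.

For the lower bound we need a better estimate of $\rho$.
From eq.~\eqref{eq:b},
\[
(1-pz)(1-b(z))=1-z+cz^{k+1}-cz^{k+g}+qp^tz^{t+g}\,.
\]
Set $z=1/\rho$ and multiply by $\rho^{t+g}$. The result is
\[
qp^t=(1-\rho)\biggl(\rho^{t+g-1}+c\sum_{i=t-k}^{t-k+g-2}\rho^i\biggr)\,.
\]
Dividing by $1+(g-1)c$, we can write this as
\begin{equation}\label{eq:I}
\lambda=(1-\rho)\,\E\bigl[\rho^I\bigr]\,.
\end{equation}
Here the random variable $I$ equals $t+g-1$ with probability $1/[1+(g-1)c]$, and is otherwise uniform on $\{t-k,\dots,t-k+g-2\}$.
We claim that $I\ge(t+g)/4$ with probability at least $1/2$.

\medskip\noindent
\textbf{Case I:} $(g-1)c\le1$. Then $I=t+g-1\ge(t+g)/4$ with probability at least $1/2$.

\medskip\noindent
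\textbf{Case II:} $(g-1)c>1$. By eq.~\eqref{eq:c}, $g\ge2k+3\ge k+4$.
The midpoint of the uniform part is
\[
t-k+\frac{g-2}2=\frac{t+g}4+\frac{3(t-k)+(g-k-4)}4\ge\frac{t+g}4\,,
\]
and the remaining value $t+g-1$ is larger still. This proves the claim.

\medskip
Put $w=\lambda(t+g)/4$, so that $w\le1/2$ by eq.~\eqref{eq:small}.
Since $\rho\le e^{-\lambda}$, the claim gives $\E[\rho^I]\le(1+e^{-w})/2\le1-w/4$. By eq.~\eqref{eq:I},
\begin{equation}\label{eq:rhobetter}
1-\rho\ge\lambda\Bigl(1+\frac{\lambda(t+g)}{16}\Bigr)\,.
\end{equation}

Because $x_k=n/\mu\ge64$, we can choose $t\ge k$ such that $x=x_t$ satisfies $64\le x<64/p$.
Put $\varepsilon=(t+g)/n$. Then $x\varepsilon=\lambda(t+g)\le2$, so $\varepsilon\le1/32$.
By eqs.~\eqref{eq:rho} and \eqref{eq:rhobetter},
\[
-\ln P(L_n<t)\ge(n-t)(1-\rho)\ge x(1-\varepsilon)(1+4\varepsilon)\ge x+\varepsilon\,.
\]
Hence
\[
e^{-x}-P(L_n<t)\ge e^{-x}(1-e^{-\varepsilon})\ge\tfrac12\,e^{-64/p}\,\frac{t+g}{n}\,.
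\]
Finally, $n=x[1+(g-1)c]/(qp^t)\le64g/(qp^{t+1})$.
Thus $\ln n\le C(t+g)$, and the lower bound follows.
\end{proof}

\subsection{Mean and variance of longest run}
Let $Z$ have the Gumbel distribution, $P(Z\le u)=\exp(-e^{-u})$, and define
\begin{equation}
\xi=\log_{1/p}\frac{nq}{1+(g-1)c}=k+\log_{1/p}\frac n\mu\,,\qquad
\Lambda=\Bigl\lfloor\xi+\frac{Z}{\ln(1/p)}\Bigr\rfloor\,.
\end{equation}
Then $x_t=p^{t-\xi}$ and $P(\Lambda<t)=e^{-x_t}$ for every integer $t$.
The variance of $\Lambda$ is a bounded function of $\xi$ with period $1$.
This is the rounded Gumbel variable of \cite{GSW}, with a centering which takes account of the gap.

\begin{corollary}\label{cor:moments}
For all $k,g\ge1$ and $n\ge\mu$, put $\epsilon_n=(g+\ln n)/n+k^2e^{-n/(2\mu)}$. Then
\begin{align}
\E[L_n]&=\xi+\frac{\gamma}{\ln(1/p)}-\frac12
+\sum_{j\ne0}\Gamma\Bigl(1-\frac{2\pi ij}{\ln(1/p)}\Bigr)\frac{e^{2\pi ij\xi}}{2\pi ij}+O(\epsilon_n)\,,\label{eq:mean}\\
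\Var[L_n]&=\Var[\Lambda]+O(\epsilon_n)\,,\label{eq:var}
\end{align}
where $\gamma$ is Euler's constant.
\end{corollary}
\begin{proof}
Put $\eta=n/\mu\ge1$ and $e_t=P(\Lambda<t)-P(L_n<t)$. Summation by parts gives
\begin{equation}\label{eq:parts}
\begin{split}
\E[L_n]-\E[\Lambda]&=\sum_{t\in\mathbb Z}e_t\,,\\
\E[(L_n-\xi)^2]-\E[(\Lambda-\xi)^2]&=\sum_{t\in\mathbb Z}\bigl(2(t-\xi)-1\bigr)e_t\,.
\end{split}
\end{equation}
The numbers $x_t$ form a geometric progression with ratio $p$, and $|t-\xi|=|\ln x_t|/\ln(1/p)$.
By eq.~\eqref{eq:weighted}, the terms with $t\ge k$ therefore contribute $O((g+\ln n)/n)$ to each sum.

For $t<k$ we have $x_t\ge\eta$, so that $\sum_{t<k}(1+\ln x_t)e^{-x_t}=O(e^{-\eta/2})$.
Also $P(L_n<t)=0$ for $t\le0$.
For $1\le t<k$ we have $|t-\xi|\le k+\log_{1/p}\eta$, and $P(L_n<t)=P(L_n<k)\le e^{1-\eta}$ by eqs.~\eqref{eq:small} and \eqref{eq:upper}.
Hence the terms with $t<k$ contribute $O(ke^{-\eta/2})$ to the first sum in eq.~\eqref{eq:parts}, and $O(k^2e^{-\eta/2})$ to the second.

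Since $g\le\mu\le n$, both the first sum and its square are $O(\epsilon_n)$.
As $\E[\Lambda]-\xi=O(1)$, eq.~\eqref{eq:var} follows.
To compute $\E[\Lambda]$, use the Fourier series
\[
\lfloor u\rfloor=u-\frac12+\sum_{j\ne0}\frac{e^{2\pi iju}}{2\pi ij}\qquad(u\notin\mathbb Z)\,,
\]
whose symmetric partial sums are uniformly bounded, together with $\E[Z]=\gamma$ and $\E[e^{iuZ}]=\Gamma(1-iu)$.
This gives eq.~\eqref{eq:mean}.
\end{proof}

\begin{remark}
The error $\epsilon_n$ is $O(\ln n/n)$ for fixed $k$ and $g$.
For fixed $k$ it tends to zero whenever $g=o(n)$.
Thus the longest run follows its limit law for much larger gaps than the number of runs, whose normal limit requires $g=o(n^{1/3})$.
\end{remark}

\section{Conclusion}\label{sec:conc}
The number of Type II success runs separated by a gap is distributed as a sum of independent Bernoulli variables, for all $n$, $k$ and $g$, provided the trials are independent or form a Markov chain satisfying eq.~\eqref{eq:monotone}.
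For i.i.d.\ trials this locates the mode of the pmf of \cite{DM} and gives a uniform local approximation to it.
In the same setting the pmf determines the joint distribution of all the run lengths.
We also bounded the distribution of the longest run explicitly, and for fixed $p$ and $n\ge64\mu$ we found the exact order of the error in its limit law.
We have not treated the longest run for Markov trials, and we do not know explicit formulas for the probabilities $\pi_i$ in eq.~\eqref{eq:product} in general.

\begin{thebibliography}{99}

\bibitem{BK}
N.~Balakrishnan, M.~V.~Koutras, \emph{Runs and Scans with Applications}, Wiley, New York, 2002.

\bibitem{Branden}
P.~Br\"and\'en, Unimodality, log-concavity, real-rootedness and beyond, in: \emph{Handbook of Enumerative Combinatorics}, CRC Press, 2015.

\bibitem{CS}
M.~Chudnovsky, P.~Seymour, The roots of the independence polynomial of a clawfree graph, J. Combin. Theory Ser. B 97 (2007) 350--357.

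\bibitem{DK}
M.~Dekking, D.~Kong, Multimodality of the Markov binomial distribution, J. Appl. Probab. 48 (2011) 938--953.

\bibitem{DM}
S.~J.~Dilworth, S.~R.~Mane, Type II success runs of Bernoulli trials separated by a gap, arXiv:2510.22873 (2025).

\bibitem{Englund}
G.~Englund, A remainder term estimate for the normal approximation in renewal theory, Ann. Probab. 8 (1980) 1109--1113.

\bibitem{Engstrom}
A.~Engstr\"om, Inequalities on well-distributed point sets on circles, J. Inequal. Pure Appl. Math. 8 (2007), Article 34.

\bibitem{Feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~I, 3rd ed., Wiley, New York, 1968.

\bibitem{GSW}
L.~Gordon, M.~F.~Schilling, M.~S.~Waterman, An extreme value theory for long head runs, Probab. Theory Related Fields 72 (1986) 279--287.

\bibitem{HanAki}
S.~Han, S.~Aki, A unified approach to binomial-type distributions of order $k$, Comm. Statist. Theory Methods 29 (2000) 1929--1943.

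\bibitem{Kalashnikov}
V.~Kalashnikov, \emph{Geometric Sums: Bounds for Rare Events with Applications}, Kluwer, Dordrecht, 1997.

\bibitem{Muselli96}
M.~Muselli, Simple expressions for success run distributions in Bernoulli trials, Statist. Probab. Lett. 31 (1996) 121--128.

\bibitem{Muselli00}
M.~Muselli, Useful inequalities for the longest run distribution, Statist. Probab. Lett. 46 (2000) 239--249.

\bibitem{Novak}
S.~Yu.~Novak, The rate of convergence in a problem on the maximum of the lengths of runs of ``successes'', Siberian Math. J. 32 (1991) 444--448.

\bibitem{Pitman}
J.~Pitman, Probabilistic bounds on the coefficients of polynomials with only real zeros, J. Combin. Theory Ser. A 77 (1997) 279--303.

\end{thebibliography}

\end{document}
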